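# ON THE ORDER OF CONVERGENCE OF BROYDEN'S METHODS WITH INDEPENDENT BLOCKS OF INCREMENTS

Claude

*Autonomous unpublished manuscript*

**Abstract:** Martínez proved that Broyden's method with projected updates has R-order at least $t_n$, where $t_n^{2n}-t_n^{2n-1}-1=0$, if the Jacobian is Lipschitz continuous and non-singular at the limit and the increments form successive uniformly independent blocks of $n$. We determine how much of this theorem survives without the projection. Under the same hypotheses, with bounded matrices and inverses and $n\ge3$, the infimum of the R-orders in his class of rank-one updates lies between $2^{1/n}$ and $((3+\sqrt5)/2)^{1/n}$. The latter number is less than $t_n$ for $n\ge7$. For Broyden's original update we construct examples with asymptotically orthogonal blocks and R-order $1+O(\ln n/(n\ln\ln n))$, which is less than $t_n$ for large $n$.

**Key words:** Nonlinear systems, Broyden's method, projected updates, uniform linear independence, order of convergence.

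**AMS:** 65H10

---

## 1. Introduction

Broyden's method ([1]) for $n$ nonlinear equations converges locally and superlinearly ([2]). Gay ([3]) showed that its R-order is at least $2^{1/(2n)}$, and Mannel ([7]) improved this bound for partly affine systems with suitable initial matrices. The sequential secant method has R-order at least $\tau_n$, the positive root of $t^{n+1}-t^n-1=0$, when every $n$ consecutive increments are uniformly independent ([10]). Schuller ([11]) obtained estimates of this kind for certain quasi-Newton methods. Griewank, Schlenkrich and Walther ([5]) reached $\tau_n$ without independence, by an update that uses derivatives.

For the projected update of Gay and Schnabel ([4]), Gay conjectured the order $2^{1/(n+1)}$. Martínez ([8]) proved the larger order $t_n=\tau_{2n-1}$ under a hypothesis weaker than the classical one: independence is required only inside successive disjoint blocks of $n$ increments. As $n\to\infty$,
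$$\tau_n-1\sim\frac{\ln n}{n},\qquad t_n-1\sim\frac{\ln n}{2n}.$$

Martínez works in a class that he calls Broyden's methods with variable updating, and he uses the projection only to keep $n$ secant equations at the end of each block. It is natural to ask whether his theorem extends to the whole class, or at least to Broyden's original method. Under the classical hypothesis the projection is indeed superfluous: if the matrices and their inverses are bounded, every method of the class has order at least $\tau_n$ (Theorem 3.1).

Under the hypothesis on blocks the answer is different. For $n\ge3$, with the same boundedness, every method of the class has order at least $2^{1/n}$, which exceeds the value conjectured by Gay (Theorem 3.2). However, the number 2 cannot be replaced by any number greater than $(3+\sqrt5)/2$. This is so even when the blocks are orthogonal and the update directions approach those of Gay and Schnabel at a doubly exponential rate (Theorem 4.1). For Broyden's original update, no bound $1+c\ln n/n$ with fixed $c>0$ holds for all $n$ (Theorem 4.2).

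Our estimates are related to the rank and range arguments of Gay [3] and O'Leary [9] for linear systems. In the examples we prescribe the iterates first and interpolate a function afterwards. This is a known device; see [6] for a recent use with the BFGS method.

## 2. Preliminary results

We use the 2-norm, and $[v_1,\dots,v_j]$ denotes the span of $v_1,\dots,v_j$. Throughout, $n\ge3$. Assume that

(2.1) $F:A\to R^n$, with $A\subset R^n$ open, has a Lipschitz continuous Jacobian $J$, $F(x^*)=0$, and $J_*=J(x^*)$ is non-singular.

Write $\Delta x_k=x^{k+1}-x^k$ and $\Delta F_k=F(x^{k+1})-F(x^k)$. A Broyden's method with variable updating generates
$$x^{k+1}=x^k-B_k^{-1}F(x^k),\qquad B_{k+1}=B_k+\frac{(\Delta F_k-B_k\Delta x_k)z_k^t}{z_k^t\Delta x_k},\tag{2.2}$$
where $F(x^k)\neq0$, $B_k$ is invertible, and, for a fixed $\sigma>0$,
$$|z_k^t\Delta x_k|\ge\sigma\|z_k\|\,\|\Delta x_k\|>0.\tag{2.3}$$

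Broyden's choice is $z_k=\Delta x_k$. Gay and Schnabel take the component of $\Delta x_k$ orthogonal to the increments made since the last restart. They restart with $z_k=\Delta x_k$ when this component violates (2.3).

We call a sequence *admissible* if it satisfies (2.1)–(2.3) and
$$x^k\to x^*,\qquad \sup_k\,(\|B_k\|+\|B_k^{-1}\|)<\infty.\tag{2.4}$$
For both choices above, (2.4) holds when $(x^0,B_0)$ is near $(x^*,J_*)$; see [2] and [4]. The R-order is the supremum of the numbers $t\geq 1$ such that $\|x^k-x^*\|=O(q^{t^k})$ for some $q\in(0,1)$.

Put
$$\delta_k=\|\Delta x_k\|,\quad d_k=\Delta x_k/\delta_k,\quad \rho_k=\delta_{k+1}/\delta_k,\quad D_k=(d_k,\dots,d_{k+n-1}).$$
We compare two hypotheses, in which $\omega>0$ and the integer $p$ are fixed:

**(U)** $|\det D_k|\ge\omega$ for all large $k$.

**(B)** $|\det D_k|\ge\omega$ for all large $k$ of the form $in+p$.

By Lemma 2.4 of [8], (B) is Martínez's independence condition, up to the value of the tolerance. Since the columns of $D_k$ are unit vectors, a lower bound for $|\det D_k|$ gives an upper bound for $\|D_k^{-1}\|$.

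For an admissible sequence, $\delta_k$, $\|F(x^k)\|$ and $\|x^k-x^*\|$ are eventually within constant factors of one another. As $\|x^{k+1}-x^*\|\le\|x^k-x^*\|+\delta_k$, it follows that $\rho_k=O(1)$.

We scale $z_k$ so that $z_k^td_k=1$, and then $\|z_k\|\le1/\sigma$. Since
$$\Delta F_k-B_k\Delta x_k=F(x^{k+1})=-B_{k+1}\Delta x_{k+1},$$
the update takes the form
$$B_k=B_{k+1}T_k,\qquad T_k=I+\rho_kd_{k+1}z_k^t.\tag{2.5}$$

**Lemma 2.1.** *For an admissible sequence let $G_k=I-B_k^{-1}J_*$. For large $k$ there are bounded vectors $w_k$ and scalars $\gamma_k$, with $|\gamma_k|/\rho_k$ bounded above and away from zero, such that:*

*a) If $k-n\le l<k$, then*
$$G_kd_l=-\sum_{j=l+1}^{k-1}\gamma_j(w_j^td_l)\,d_{j+1}+O(\delta_l).$$

*b) If $k\le j<k+n$, then $\gamma_jd_{j+1}=G_ky_{kj}+O(\delta_k)$, with $y_{kj}$ uniformly bounded.*

**Proof.** The secant equation and (2.1) give $B_{k+1}d_k=J_*d_k+O(\delta_k)$. Hence
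$$G_{k+1}d_k=O(\delta_k).\tag{2.6}$$
Since $z_k^tT_k=(\det T_k)z_k^t$, we also have
$$\kappa_k:=z_k^tB_k^{-1}J_*d_k=z_k^tT_k^{-1}d_k+O(\delta_k)=\frac{\det B_{k+1}}{\det B_k}+O(\delta_k).$$
By (2.4), $|\kappa_k|$ is eventually bounded above and away from zero.

Put $\gamma_k=\kappa_k\rho_k$ and $w_k^t=z_k^tB_k^{-1}J_*/\kappa_k$. From $B_{k+1}^{-1}=T_kB_k^{-1}$ we obtain
$$G_k=G_{k+1}+\gamma_kd_{k+1}w_k^t,\qquad w_k^td_k=1.\tag{2.7}$$
Summing (2.7) and using (2.6) proves a). The same two formulae give
$$\gamma_jd_{j+1}=G_jd_j+O(\delta_j),\qquad G_{j+1}=G_j(I-d_jw_j^t)+O(\delta_j).$$
Thus b) holds with $y_{kj}=(I-d_kw_k^t)\cdots(I-d_{j-1}w_{j-1}^t)d_j$. ∎

The next lemma turns solutions of (2.5) into nonlinear systems.

**Lemma 2.2.** *Let $d_k$ be unit vectors, $z_k$ bounded vectors with $z_k^td_k=1$, and $\delta_k$ positive numbers with $\rho_k=\delta_{k+1}/\delta_k\le1/10$. Let $B_k$ be bounded matrices with bounded inverses that satisfy (2.5) and*
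$$\|B_{k+1}d_k-d_k\|\le K\delta_k\qquad(k\ge0).\tag{2.8}$$
*Then these data belong to an admissible sequence for some $F:R^n\to R^n$ with $x^*=0$ and $J_*=I$. The Lipschitz constant of $J$ is bounded in terms of $K$ and $n$.*

**Proof.** Define
$$x^k=-\sum_{j\ge k}\delta_jd_j,\qquad f_k=-\delta_kB_kd_k.$$
By (2.5), $f_{k+1}-f_k=\delta_kB_{k+1}d_k$ and $B_{k+1}-B_k=f_{k+1}z_k^t/\delta_k$. So (2.2) holds for any $F$ with $F(x^k)=f_k$.

The vectors $r_k=f_k-x^k$ tend to zero, and $\|r_{k+1}-r_k\|\le K\delta_k^2$ by (2.8). Therefore $\|r_k\|\le2K\delta_k^2$. Moreover $\frac89\delta_k\le\|x^k\|\le\frac{10}9\delta_k$, so the balls $\|x-x^k\|\le\delta_k/2$ are disjoint and exclude $0$.

Take a smooth function $\chi$ supported in $\|x\|<1/2$, with $\chi(0)=1$, and set
$$F(x)=x+\sum_k\chi\big((x-x^k)/\delta_k\big)\,r_k.$$
The $k$-th term has first derivatives $O(K\delta_k)$ and second derivatives $O(K)$. The series therefore converges in $C^1$. Since the supports are disjoint, the Jacobians of its partial sums have a common Lipschitz constant $O(K)$, which passes to the limit. Finally, $F(0)=0$, $J(0)=I$ and $F(x^k)=f_k$. ∎

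**Lemma 2.3.** *Let $z_k=d_k$ be unit vectors, and let $\rho_k>0$ satisfy $\sum\rho_k\le1/10$. Then the limits*
$$B_k=\lim_{N\to\infty}T_NT_{N-1}\cdots T_k$$
*exist and satisfy (2.5). Omitting any set of factors changes the product by at most twice the sum of the corresponding $\rho_j$. In particular, $\|B_k-I\|\le1/5$.*

**Proof.** We have $\|T_j-I\|=\rho_j$ and $\prod(1+\rho_j)<2$. Hence removing $T_j$ from a finite product of distinct factors changes it by at most $2\rho_j$. All the assertions follow by repeating this and passing to the limit. ∎

## 3. Orders implied by independence

We first treat the classical hypothesis, for comparison.

**Theorem 3.1.** *Every admissible sequence satisfying (U) has R-order at least $\tau_n$. Equality is attained by a sequence with $z_k=d_k$.*

**Proof.** Let $S=[d_{k-n+2},\dots,d_k]$. By Lemma 2.1 a), every column of $G_kD_{k-n}$ is within $O(\delta_{k-n})$ of $S$. Since $D_{k-n}^{-1}$ is bounded, part b) shows that the same is true of $\gamma_kd_{k+1}$. By (U), the distance from $d_{k+1}$ to $S$ is at least $\omega$. Hence $\gamma_k=O(\delta_{k-n})$, that is,
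$$\|x^{k+1}-x^*\|=O\big(\|x^k-x^*\|\,\|x^{k-n}-x^*\|\big).$$
A convergent sequence with this property has R-order at least $\tau_n$ ([10], 9.2.9).

For equality, let $d_k$ run cyclically through an orthonormal basis, and let $\delta_k=\varepsilon^{\tau_n^k}$ with $\varepsilon>0$ small. Then $\rho_{k+n}=\delta_k$. Define $B_k$ by Lemma 2.3. The factors $T_{k+1},\dots,T_{k+n-1}$ fix $d_k$, so
$$\|B_{k+1}d_k-d_k\|\le\|B_{k+n}-I\|\le2\sum_{j\ge k}\delta_j\le3\delta_k.$$
Lemma 2.2 now applies. ∎

Under (B) only the aligned windows are available. We compensate for this by estimating two singular values.

**Proposition 3.1.** *For an admissible sequence satisfying (B), and large $k$ of the form $in+p$,*
$$\delta_{k+n-1}=O\big(\delta_k(\delta_{k-1}+\delta_{k-n}^2)\big).$$

**Proof.** Let $Q$ be an $(n-1)\times n$ matrix with orthonormal rows and $Qd_k=0$. Consider the bounded square matrix
$$W=Q\,(\gamma_kd_{k+1},\dots,\gamma_{k+n-2}d_{k+n-1}).$$
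For some constant $c>0$,
$$|\det W|=|\det D_k|\prod_{j=k}^{k+n-2}|\gamma_j|\ge c\,\delta_{k+n-1}/\delta_k.\tag{3.1}$$
By Lemma 2.1 b) and the boundedness of $D_{k-n}^{-1}$, we can write $W=ZY+O(\delta_k)$, where $Z=QG_kD_{k-n}$ and $Y$ is bounded.

The columns of $Z$ are described by Lemma 2.1 a), in which $Q$ annihilates the term $j=k-1$. In particular, the last two columns are $O(\delta_{k-2})$. So $W$ is within $O(\delta_{k-2})$ of a matrix of rank at most $n-2$.

In any column, the term $j=k-2$ is $O(\rho_{k-2})$. The remaining terms are multiples of the $n-3$ vectors $Qd_{j+1}$ with $k-n+1\le j\le k-3$. So $W$ is also within $O(\rho_{k-2}+\delta_{k-n})$ of a matrix of rank at most $n-3$.

These two distances bound the two smallest singular values of $W$. Consequently
$$|\det W|=O\big(\delta_{k-2}(\rho_{k-2}+\delta_{k-n})\big)=O(\delta_{k-1}+\delta_{k-n}^2),$$
and (3.1) completes the proof. ∎

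**Theorem 3.2.** *Every admissible sequence satisfying (B) has R-order at least $2^{1/n}$.*

**Proof.** Put $\xi_i=\delta_{in+p-1}$. By Proposition 3.1 and $\rho_k=O(1)$, there is $K\ge1$ such that, for large $i$,
$$\xi_{i+1}\le K\xi_i(\xi_i+\xi_{i-1}^2).$$
The numbers $\zeta_i=\max\{2K\xi_i,(2K\xi_{i-1})^2\}$ then satisfy $\zeta_{i+1}\le\zeta_i^2$. They tend to zero, so $\xi_i=O(q^{2^i})$ for some $q<1$. The bound $\rho_k=O(1)$ covers the intermediate indices. ∎

## 4. Slowly convergent sequences

In this section $\varepsilon>0$ is sufficiently small, and the constants in the $O$-terms do not depend on it. In both examples $\|x^0-x^*\|$ and $\|B_0-J_*\|$ are $O(\varepsilon)$, while the Lipschitz constant of $J$ is bounded independently of $\varepsilon$. Thus the slowness is not caused by a poor starting point.

In the first example each block is an orthonormal basis, obtained by shuffling the preceding one. For such increments both Broyden's rule and that of Gay and Schnabel prescribe $z_k=d_k$. We perturb this choice very slightly. Let $\varphi=(1+\sqrt5)/2$.

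**Theorem 4.1.** *For every $n\ge3$ there is an admissible sequence such that:*

*a) $D_{in}$ is an orthogonal matrix for every $i\ge0$;*

*b) $\|z_k-d_k\|=O(\varepsilon^{2^i})$ for $in\le k<(i+1)n$;*

*c) the R-order is at most $\varphi^{2/n}$.*

*If $n\ge7$, then $\varphi^{2/n}<t_n$.*

**Proof.** *The data.* Let $m=\lfloor n/2\rfloor$. Define a permutation of $\{0,\dots,n-1\}$ by $\pi(2l+1)=l$ and $\pi(2l)=m+l$. Starting from an orthonormal basis $b_0^0,\dots,b_{n-1}^0$, put $b^{i+1}_{\pi(j)}=b^i_j$. Thus the basis following $(b_0,b_1,b_2,\dots)$ is $(b_1,b_3,\dots,b_0,b_2,\dots)$.

Let $\theta_i=\varepsilon^{2^i}$. Block $i$ has positive weights $c_1^i,\dots,c_{n-1}^i$, starting with $c_j^0=\varepsilon$. We omit the superscript $i$ when possible. For $k=in+j$ put $d_k=b_j$ and
$$(\gamma_k,w_k)=\begin{cases}(c_1,\;b_0-\theta_ib_{n-1}),&j=0,\\ (c_{j+1},\;b_j-\theta_ib_{j-1}),&1\le j\le n-2,\\ (\theta_ic_1,\;b_{n-1}),&j=n-1.\end{cases}\tag{4.1}$$
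Let $\lambda_k=\varepsilon\gamma_0\cdots\gamma_{k-1}$ and $\eta_i=\lambda_{in+n-1}$. The weights of the next block are
$$c^{i+1}_{\pi(j)}=\theta_ic_j^i\quad(2\le j\le n-1),\qquad c_m^{i+1}=\eta_i.\tag{4.2}$$

Since $\eta_i\le c_1^ic_2^i$, induction gives $c_j^i\le\theta_i$. Hence the series
$$G_k=\sum_{l\ge k}\gamma_ld_{l+1}w_l^t$$
converges, and $G_k=O(\theta_i)$ for $k$ in block $i$.

*The secant condition.* Put $X_i=\sum_{j=1}^{n-1}c_jb_jb_{j-1}^t$. As $\pi(j)-1=\pi(j-2)$ for $j\ge2$, formula (4.2) gives, in the basis of block $i$,
$$X_{i+1}=\theta_i\sum_{j=2}^{n-1}c_jb_jb_{j-2}^t+\eta_ib_0b_{2m-1}^t.$$
Using (4.1) and $d_{(i+1)n}=b_1$, we find
$$\sum_{k=in}^{in+n-1}\gamma_kd_{k+1}w_k^t=X_i-X_{i+1}+\eta_ib_0b_{2m-1}^t.$$
Summation over the blocks yields $G_{in}=X_i+R_i$, with $\|R_i\|\le\sum_{l\ge i}\eta_l\le2\eta_i$.

For $k=in+j$ we claim that
$$\sum_{l=in}^{k}\gamma_l(w_l^tb_j)\,d_{l+1}=X_ib_j.$$
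If $j\le n-2$, only $l=k$ contributes, and both sides equal $c_{j+1}b_{j+1}$. If $j=n-1$, only $l=in$ and $l=k$ contribute. These two terms cancel, and $X_ib_{n-1}=0$. This proves the claim, and therefore
$$\|G_{k+1}d_k\|=\|R_id_k\|\le2\eta_i\le2\lambda_k.\tag{4.3}$$

*The system.* Define
$$B_k=(I-G_k)^{-1},\qquad \mu_k=w_k^tB_kd_k,\qquad z_k=B_k^tw_k/\mu_k,\qquad \rho_k=\mu_k\gamma_k.$$
In block $i$ we have $\mu_k=1+O(\theta_i)$, $z_k=d_k+O(\theta_i)$ and $z_k^td_k=1$. Also
$$B_{k+1}^{-1}=B_k^{-1}+\gamma_kd_{k+1}w_k^t=(I+\rho_kd_{k+1}z_k^t)B_k^{-1},$$
which is (2.5).

Let $\delta_k=\varepsilon\rho_0\cdots\rho_{k-1}$. Since $\sum|\mu_k-1|=O(\varepsilon)$, we have $\lambda_k/2\le\delta_k\le2\lambda_k$. Now $B_{k+1}d_k-d_k=B_{k+1}G_{k+1}d_k$, so (4.3) implies (2.8). Lemma 2.2 gives an admissible sequence satisfying a) and b).

*The order.* Put $\alpha_i=-\ln\eta_i$, $\beta_i=-\sum_j\ln c_j^i$ and $a=-\ln\varepsilon$. By (4.1) and (4.2),
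$$\prod_jc_j^{i+1}=\eta_i\theta_i^{\,n-2}\prod_{j\ge2}c_j^i,\qquad \eta_{i+1}=\eta_i\theta_ic_1^i\prod_jc_j^{i+1}.$$
Hence
$$\alpha_{i+1}=2\alpha_i+\beta_i+(n-1)2^ia,\qquad \beta_{i+1}\le\alpha_i+\beta_i+(n-2)2^ia,$$
and so
$$\varphi\alpha_{i+1}+\beta_{i+1}\le\varphi^2(\varphi\alpha_i+\beta_i)+3n2^ia.$$
As $\varphi^2>2$, it follows that $\alpha_i=O(\varphi^{2i}a)$. Since $\|x^{in+n-1}-x^*\|\ge\frac49e^{-\alpha_i}$, this proves c).

Finally, $t^{2n-1}(t-1)$ increases for $t>1$ and equals $1$ at $t_n$. Its value at $\varphi^{2/n}$ is
$$\varphi^4(1-\varphi^{-2/n})<\frac{2\varphi^4\ln\varphi}{n}<\frac{6.6}{n},$$
which is less than $1$ for $n\ge7$. ∎

**Corollary 4.1.** *For $n\ge3$, the infimum of the R-orders of the admissible sequences satisfying (B) is $\Lambda_n^{1/n}$, where*
$$2\le\Lambda_n\le\frac{3+\sqrt5}{2}.$$

**Proof.** Combine Theorems 3.2 and 4.1. ∎

We now turn to Broyden's original update. Exactly orthogonal blocks cannot be used here, because the method then coincides with that of Gay and Schnabel and the theorem of [8] applies. We use nearly orthogonal blocks instead.

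The following proposition constructs part of such a block backwards. Read forwards, it describes a passage through a whole basis that turns a nilpotent error matrix $X$ into a prescribed error matrix $Y$.

**Proposition 4.1.** *For each $h\ge1$ there is $c>0$ with the following property. Let $V$ be a Euclidean space with orthonormal basis $e_1,\dots,e_h$. Let $V_j=[e_j,\dots,e_h]$, with $V_j=\{0\}$ for $j>h$. Suppose that $0<\rho\le c$ and that $Y:V\to V$ satisfies*
$$Ye_j\in V_{j+2}\quad(1\le j\le h),\qquad \|Y\|\le c\rho.$$
*Then there are unit vectors $u_j=e_j+O(\rho+\|Y\|/\rho)$ in $V$ such that the operators*
$$C_{h+1}=C_h=I+Y,\qquad C_j=C_{j+1}(I+\rho u_{j+1}u_j^t)\quad(1\le j<h)$$
*satisfy $C_{j+1}u_j=u_j$ for $1\le j\le h$. Moreover, $X=C_1-I$ is nilpotent and $\|X\|\le2\rho$.*

**Proof.** The case $h=1$ is trivial. For $h\ge2$, take as unknown a strictly lower triangular matrix $S=(s_{ij})$, and let
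$$u_j=(I+S)e_j/\|(I+S)e_j\|\in V_j.$$
Put $\hat Y=Y/\rho$ and $W_j=(C_j-I)/\rho$. Then
$$W_h=\hat Y,\qquad W_j=W_{j+1}+(I+\rho W_{j+1})u_{j+1}u_j^t.$$
These formulae define $W_j$ as a smooth function of $(S,\rho,\hat Y)$, including at $\rho=0$.

By downward induction, the range of $W_j-\hat Y$ lies in $V_{j+1}$. Hence $W_{j+1}u_j\in V_{j+2}$ for $j<h$, and $W_1$ is singular because its range lies in $V_2$. Also $Yu_h=0$. It is therefore enough to solve
$$e_{i+1}^tW_{j+1}u_j=0\quad(1\le j<i<h),\qquad \operatorname{tr}W_1^r=0\quad(1\le r<h).\tag{4.4}$$
Indeed, the first group gives $C_{j+1}u_j=u_j$. The second group, together with $\det W_1=0$, makes $W_1$ nilpotent by Newton's identities. There are $h(h-1)/2$ equations and as many unknowns.

Set $\rho=0$ and $\hat Y=0$. Then $W_j=\sum_{i=j}^{h-1}u_{i+1}u_i^t$. With $U=(u_1,\dots,u_h)$ we have $U^tU=I+S+S^t+O(\|S\|^2)$, so
$$e_{i+1}^tW_{j+1}u_j=s_{ij}+O(\|S\|^2).$$
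With $N=\sum_{i<h} e_{i+1}e_i^t$ we have $W_1=UNU^t$, so
$$\operatorname{tr}W_1^r=\operatorname{tr}(NU^tU)^r=r\sum_{j=1}^{h-r}s_{j+r,j}+O(\|S\|^2).$$

Thus $S=0$ solves (4.4), and the derivative with respect to $S$ is invertible there. The first group determines the entries outside the last row, and the $r$-th trace then determines $s_{h,h-r}$. The implicit function theorem gives a solution $S=O(\rho+\|\hat Y\|)$ for small $\rho$ and $\hat Y$. For this solution $W_1$ is close to $N$, so $\|W_1\|\le2$ if $c$ is small. ∎

**Theorem 4.2.** *Let $L\ge1$ be an integer with $2^{L-1}\le n$. There is an admissible sequence generated by Broyden's original method such that $D_{in}^tD_{in}\to I$ and the R-order is at most*
$$\big(2^{2^L}L^2n\big)^{1/(Ln)}.\tag{4.5}$$
*In particular, for $n\ge4$ and $L=\lfloor\log_2\log_2n\rfloor$, hypothesis (B) holds and the R-order is at most*
$$n^{3/(Ln)}=1+O\Big(\frac{\ln n}{n\ln\ln n}\Big).$$
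*This is less than $t_n$ for all sufficiently large $n$.*

**Proof.** Fix a binary tree of subspaces with depths $0,\dots,L-1$ and root $R^n$. Each subspace of dimension $h$ and depth less than $L-1$ is the orthogonal sum of its two children, of dimensions $\lceil h/2\rceil$ and $\lfloor h/2\rfloor$. All these subspaces are nonzero, since $2^{L-1}\le n$.

Put $\delta_0=\varepsilon$ and $\delta_{k+1}=\rho_k\delta_k$. We define $d_k$ and $\rho_k$ in successive stages of $L$ blocks each. Let $s=\delta_{\nu Ln}\le\varepsilon$ be the first step length of stage $\nu$.

*One stage.* Apply Proposition 4.1 to every subspace $V$ of the tree, from the leaves to the root, using $\rho=s^{l+1}$ at depth $l$. Denote the two operators for $V$ by $Y_V$ and $X_V$.

At a leaf take $Y_V=0$ and any orthonormal basis. If $V$ has children $V'$ and $V''$, with $\dim V'\ge\dim V''$, take
$$Y_V=X_{V'}\oplus X_{V''}.\tag{4.6}$$
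The operators $X_{V'}$ and $X_{V''}$ are nilpotent, so they are strictly lower triangular in suitable orthonormal bases. Number these bases $e_1,e_3,\dots$ and $e_2,e_4,\dots$, respectively. Then $Y_Ve_j\in V_{j+2}$ and $\|Y_V\|\le2s^{l+2}=2s\rho$. So the proposition applies and gives a basis $u_1,\dots,u_h$ of $V$ within $O(s)$ of an orthonormal one.

The directions $d_k$ of block $l$ of the stage are obtained by listing the bases of the subspaces of depth $l$, one basis after another. Call $k$ *terminal* if $d_k$ is the last vector of one of these bases, and *inner* otherwise. Set
$$\rho_k=s^{l+1}\quad(k\text{ inner}),\qquad \rho_k=\delta_k\quad(k\text{ terminal}).$$

Throughout the stage $\rho_k\le s$. Hence $\sum_k\rho_k\le2Ln\varepsilon$, and Lemma 2.3 defines matrices $B_k$ satisfying (2.5) with $z_k=d_k$. Subspaces of equal depth are orthogonal and $s\to0$, so $D_{in}^tD_{in}\to I$.

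*The secant condition.* Fix a stage. Let $\bar B_k$ be the product obtained from $B_k$ by keeping only the factors whose indices are inner indices of this stage. At the end of the stage, $\bar B_k=I$.

Work backwards through the stage. The factors belonging to a subspace $V$ leave $V$ invariant and act as the identity on $V^\perp$. Suppose that $d_k$ is the vector $u_j$ of $V$. Then $\bar B_{k+1}$ is the direct sum of

- $C_{j+1}$ on $V$;
- $I+Y_{\tilde V}$ on each subspace $\tilde V$ listed earlier in the same block;
- $I+X_{\tilde V}$ on each subspace $\tilde V$ listed later in the same block.

Inside a block this follows from the definition of the $C_j$, and it passes from a block to the preceding one by (4.6). Consequently $\bar B_{k+1}d_k=d_k$ for every $k$ of the stage.

The factors omitted from $B_{k+1}$ are those with terminal indices $j>k$ in this stage, and all those of later stages. The sum of their $\rho_j$ is at most $Ln\sum_{j>k}\delta_j\le Ln\delta_k/9$. By Lemma 2.3,
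$$\|B_{k+1}d_k-d_k\|\le Ln\,\delta_k.$$
Lemma 2.2 now gives an admissible sequence generated by Broyden's original method.

*The order.* Let $a_k=-\ln\delta_k$. In stage $\nu$, an inner index increases $a_k$ by at most $La_{\nu Ln}$, and a terminal index doubles it. There are $2^L-1$ terminal indices and at most $Ln-1$ inner ones. Therefore
$$a_{(\nu+1)Ln}\le2^{2^L-1}\big(1+L(Ln-1)\big)a_{\nu Ln}\le2^{2^L}L^2n\,a_{\nu Ln}.$$
Since $\|x^k-x^*\|\ge\frac89\delta_k$, this proves (4.5).

For $L=\lfloor\log_2\log_2n\rfloor$ we have $2^{2^L}\le n$ and $L^2\le n$, which gives the second bound. The comparison with $t_n$ follows from $t_n-1\sim\ln n/(2n)$. ∎

## 5. Final remarks

The weakening of (U) to (B) in [8] is what makes the projection necessary. Among admissible sequences, the least order under (U) is $1+(1+o(1))\ln n/n$. Under (B) the infimum is $1+\Theta(1/n)$, and Corollary 4.1 determines its logarithm within a factor $1.39$ in every dimension $n\ge3$.

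Martínez's bound is also sensitive to the exactness of the projection. It holds when the blocks are orthogonal and $z_k=d_k$. For large $n$, Theorems 4.1 and 4.2 show that it can fail when either one of these two conditions holds only in the limit.

We have not determined $\Lambda_n$. For Broyden's original update, Theorem 4.2 goes below $t_n$ only in very high dimensions, and we do not know whether the infimum of the orders under (B) is $1+O(1/n)$ as well. Finally, our examples have Lipschitz continuous Jacobians, which is the smoothness assumed in [8]. We make no claim about analytic systems.
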